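\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{A short proof of strong convergence for Tikhonov regularized
second-order plus first-order primal-dual dynamical systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we revisit a theorem of Zhu, Hu, and Fang on the strong
convergence of a Tikhonov regularized primal-dual dynamical system to the
minimal norm solution of a linearly constrained convex problem in Hilbert
spaces. We deduce the full theorem from one energy estimate, which holds
while the primal trajectory stays outside a ball of arbitrary radius. The
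proof needs no Tikhonov approximation curve, no dual function and no a priori
bound on the trajectory, and it dispenses with the integrability hypothesis of
the original statement. Other choices of the radius give a sharp condition for
convergence along a sequence of times and, when the regularization parameter
is $c/t^p$ with $0<p<2$, convergence of the whole primal trajectory. An example
shows that the original hypotheses do allow unbounded trajectories.
\end{abstract}

\noindent\textbf{AMS classification:} 34D05; 37N40; 90C25.

\section{Introduction}

Let $A:\mathcal X\to\mathcal Y$ be a bounded linear operator between real
Hilbert spaces, with adjoint $A^T$, and let $b\in\mathcal Y$. Given a convex
function $f:\mathcal X\to\mathbb R$ with an $L$-Lipschitz gradient, consider
the problem
\begin{equation}\label{P}
 \min_{x\in\mathcal X}\ f(x),\quad\text{s.t. } Ax=b.
\end{equation}
We assume that it has a primal-dual optimal solution. Its solution set $S$ is
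then nonempty, closed and convex, and has a unique element $\bar x^*$ of
minimal norm.

For unconstrained problems, Su, Boyd, and Cand\`es \cite{SBC} modelled
Nesterov's method by an inertial system with damping $\alpha/t$. To steer its
trajectories towards $\bar x^*$, Attouch, Chbani, and Riahi \cite{ACR} added a
vanishing Tikhonov term, as Attouch and Czarnecki \cite{AC} had done for
constant damping. This gives
\[
 \text{(AVD)}_{\alpha,\epsilon}\qquad
 \ddot x(t)+\frac{\alpha}{t}\dot x(t)+\nabla f(x(t))+\epsilon(t)x(t)=0.
\]
The strong convergence proof in \cite{ACR} distinguishes cases according to the
position of the trajectory relative to the open ball $B(0,\|\bar x^*\|)$.
Outside the ball, it compares $x(t)$ with the Tikhonov approximation curve,
that is, the curve of minimizers of the regularized objectives. The same scheme
has served for many other systems; see \cite{BCL,AL}.

For the problem \eqref{P}, He, Hu, and Fang \cite{HHF} coupled an inertial
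primal equation with a first-order dual equation. Zhu, Hu, and Fang \cite{ZHF}
introduced the regularized version
\begin{equation}\label{D}
 \begin{cases}
 \ddot x(t)+\dfrac{\alpha}{t}\dot x(t)
   =-\nabla f(x(t))-A^T\lambda(t)-\rho A^T(Ax(t)-b)-\epsilon(t)x(t),\\[2mm]
 \dot\lambda(t)=t\Big(A\Big(x(t)+\dfrac{t}{\alpha-1}\dot x(t)\Big)-b\Big),
 \end{cases}
\end{equation}
where $t\ge t_0>0$ and $\rho\ge0$. Our standing assumption is
\begin{equation}\label{H}
 \alpha\ge3,\qquad
 \epsilon:[t_0,+\infty)\to[0,+\infty)\text{ is $\mathcal C^1$ and nonincreasing},
 \qquad \lim_{t\to+\infty}\epsilon(t)=0. \tag{H}
\end{equation}
The main theorem of Zhu, Hu, and Fang \cite[Theorem 4.2]{ZHF} assumes
\eqref{H}, $\rho>0$, $t^2\epsilon(t)\to+\infty$ and
$\int_{t_0}^{+\infty}\frac{\epsilon(t)}{t}\,dt<+\infty$. It asserts that
$\liminf_{t\to+\infty}\|x(t)-\bar x^*\|=0$, and that $x(t)\to\bar x^*$ strongly
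under the \emph{ball condition}: the trajectory eventually stays in
$B(0,\|\bar x^*\|)$ or eventually stays in its complement. Their proof follows
the scheme of \cite{ACR}.

Recently, the ball condition has been removed in related settings. Li and Xiao
\cite{LX} treated a finite dimensional primal-dual system whose damping is
proportional to $\sqrt{\epsilon(t)}$, and Shehu \cite{Shehu} treated an inertial
forward-backward algorithm. Closest to the present work, Li, He, and Xiao
\cite{LHX} proved, without the Tikhonov approximation curve, that the
trajectories of $\text{(AVD)}_{\alpha,\epsilon}$ with $\epsilon(t)=c/t^p$
converge to $\bar x^*$ if $0<p<2$ and $\alpha\ge3$, or if $p=2$ and $\alpha>3$.
These results do not contain \cite[Theorem 4.2]{ZHF}, where the damping is
$\alpha/t$ and $\epsilon$ may decrease very irregularly.

In this paper, we estimate only the number $\|x(t)\|$, rather than the distance
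from $x(t)$ to a fixed or moving target. This suffices, since a minimizing
sequence whose norms are asymptotically at most $\|\bar x^*\|$ converges to
$\bar x^*$. To do so, we write the Tikhonov potential as
$\frac{\epsilon(t)}2(\|x\|^2-r^2)$ with a free radius $r$. The system does not
depend on $r$, and outside $B(0,r)$ the usual energy computation goes through
by convexity alone. We obtain the following results.
\begin{itemize}
\item[(a)] The radii $r=0$ and $r=\|\bar x^*\|$ prove \cite[Theorem 4.2]{ZHF},
without the hypothesis
$\int_{t_0}^{+\infty}\frac{\epsilon(t)}{t}\,dt<+\infty$. The whole argument
consists of Lemma \ref{compact}, Lemma \ref{energy} and the proof of
Theorem \ref{main}.
\item[(b)] Radii above $\|\bar x^*\|$ show that
$\int_{t_0}^{+\infty}t\epsilon(t)\,dt=+\infty$ is enough for the lower limit to
vanish. Radii below $\|\bar x^*\|$ remove the ball condition for a class of
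parameters which contains $c/t^p$ with $c>0$ and $0<p<2$.
\item[(c)] Under the hypotheses of \cite[Theorem 4.2]{ZHF}, the trajectory can
be unbounded. In that generality, the ball condition cannot be deleted.
\end{itemize}

Section 2 introduces the gap function and a compactness lemma. Section 3
contains the energy estimate, from which we also recover the fast rates of
\cite{ZHF}. Section 4 proves (a) and (b), and Section 5 constructs the example
for (c).

\section{Preliminary results}

The set of primal-dual optimal solutions of \eqref{P} is
\[
 \Omega=\{(x^*,\lambda^*)\in\mathcal X\times\mathcal Y:\
 \nabla f(x^*)+A^T\lambda^*=0,\ Ax^*=b\}\ne\emptyset .
\]
Fix $(x^*,\lambda^*)\in\Omega$. The primal-dual gap of the augmented Lagrangian
is the convex $\mathcal C^1$ function
\begin{equation}\label{G}
 G(x)=f(x)-f(x^*)+\langle\lambda^*,Ax-b\rangle+\frac\rho2\|Ax-b\|^2 .
\end{equation}
Since $\langle\lambda^*,Ax-b\rangle=-\langle\nabla f(x^*),x-x^*\rangle$, the
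convexity of $f$ gives $G(x)\ge\frac\rho2\|Ax-b\|^2\ge0$. On the feasible set,
$G=f-f(x^*)$. Hence $G$ vanishes on $S$, and
\begin{equation}\label{zero}
 S=\{x\in\mathcal X: G(x)=0\}\qquad\text{if }\rho>0 .
\end{equation}
As $\bar x^*$ minimizes $G$, we have $\nabla G(\bar x^*)=0$, that is,
$(\bar x^*,\lambda^*)\in\Omega$. We are therefore free to take $x^*=\bar x^*$.

The next lemma isolates the classical compactness argument of Tikhonov
regularization, which also occurs in Cases II and III of the proof of
\cite[Theorem 4.2]{ZHF}.

\begin{lemma}\label{compact}
Suppose that $\rho>0$. If $G(x_n)\to0$ and
$\limsup_{n}\|x_n\|\le\|\bar x^*\|$, then $\|x_n-\bar x^*\|\to0$.
\end{lemma}

\begin{proof}
The sequence is bounded. By weak lower semicontinuity, each of its weak
sequential cluster points $y$ satisfies $G(y)=0$ and $\|y\|\le\|\bar x^*\|$, so
$y=\bar x^*$ by \eqref{zero}. Thus $x_n\rightharpoonup\bar x^*$, and
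\[
 \limsup_n\|x_n-\bar x^*\|^2
 =\limsup_n\big(\|x_n\|^2-2\langle x_n,\bar x^*\rangle+\|\bar x^*\|^2\big)\le0.
 \qedhere
\]
\end{proof}

\section{Energy estimate and convergence rates of the trajectories}

As a first-order system in $(x,\dot x,\lambda)$, \eqref{D} has a continuous
right-hand side which is globally Lipschitz in the state, uniformly on compact
time intervals. By the Cauchy--Lipschitz theorem, each initial condition
determines a unique global solution, with $x\in\mathcal C^2$ and
$\lambda\in\mathcal C^1$. From now on, $(x,\lambda)$ is such a solution.

Put $\beta=\alpha-1\ge2$. For a radius $r\ge0$, define
\begin{gather*}
 \Phi_t(y)=G(y)+\frac{\epsilon(t)}2\big(\|y\|^2-r^2\big),\qquad
 v(t)=\beta(x(t)-x^*)+t\dot x(t),\qquad \mu(t)=\lambda(t)-\lambda^*,\\
 \mathcal E_r(t)=t^2\Phi_t(x(t))+\frac12\|v(t)\|^2+\frac\beta2\|\mu(t)\|^2 .
\end{gather*}
This is the energy of \cite{SBC}, with the dual term of \cite{HHF}, applied to
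the convex function $\Phi_t$. Up to a factor $t^2$, the energies used in
\cite{ZHF} are its cases $r=0$ and $r=\|\bar x^*\|$.

\begin{lemma}\label{energy}
Suppose that \eqref{H} holds and that $\|x(t)\|\ge r$ for all $t\ge T$, where
$r\ge0$ and $T\ge t_0$. Then, for all $t\ge T$,
\begin{equation}\label{key}
 t^2G(x(t))+\frac{t^2\epsilon(t)}2\big(\|x(t)\|^2-r^2\big)
 \le\mathcal E_r(t)
 \le\mathcal E_r(T)+\frac\beta2\big(\|x^*\|^2-r^2\big)\int_T^t s\epsilon(s)\,ds ,
\end{equation}
and both terms on the left are nonnegative.
\end{lemma}

\begin{proof}
Only the last inequality needs proof. The system \eqref{D} reads
\begin{equation}\label{first}
 \dot v=-t\nabla\Phi_t(x)-tA^T\mu,\qquad \beta\dot\mu=tAv .
\end{equation}
Hence $\langle v,\dot v\rangle+\beta\langle\mu,\dot\mu\rangle
=-t\langle\nabla\Phi_t(x),v\rangle$. Since $t\dot x-v=\beta(x^*-x)$, we get
\begin{equation}\label{der}
 \dot{\mathcal E}_r
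 =2t\Phi_t(x)+\frac{t^2\dot\epsilon}2\big(\|x\|^2-r^2\big)
  +\beta t\langle\nabla\Phi_t(x),x^*-x\rangle .
\end{equation}
For $t\ge T$, the middle term is nonpositive and $\Phi_t(x)\ge0$. By convexity,
the inner product is at most $\Phi_t(x^*)-\Phi_t(x)$. Therefore
\[
 \dot{\mathcal E}_r\le(2-\beta)t\Phi_t(x)+\beta t\Phi_t(x^*)
 \le\beta t\Phi_t(x^*)=\frac\beta2\big(\|x^*\|^2-r^2\big)t\epsilon(t),
\]
and we integrate over $[T,t]$.
\end{proof}

The radius $r=0$ is always allowed. It yields the fast rates of
\cite[Theorem 3.2]{ZHF}, which we include for completeness. They are not used
in Section 4.

\begin{theorem}\label{fast}
Suppose that \eqref{H} holds, $\rho\ge0$ and
$\int_{t_0}^{+\infty}t\epsilon(t)\,dt<+\infty$. Then $(x(t),\lambda(t))$ is
bounded, and for every $(x^*,\lambda^*)\in\Omega$,
\begin{gather*}
 G(x(t))+|f(x(t))-f(x^*)|+\|Ax(t)-b\|=\mathcal O(t^{-2}),\\
 \|\dot x(t)\|+\|\nabla f(x(t))-\nabla f(x^*)\|=\mathcal O(t^{-1}).
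\end{gather*}
The functions $\rho t\|Ax(t)-b\|^2$ and $t\epsilon(t)\|x(t)\|^2$ are integrable
on $[t_0,+\infty)$. If $\alpha>3$, so are $tG(x(t))$ and
$t\|\nabla f(x(t))-\nabla f(x^*)\|^2$.
\end{theorem}

\begin{proof}
Take $r=0$. By \eqref{key}, $\mathcal E_0$ is bounded, and hence so are
$t^2G(x)$, $v$ and $\mu$. The definition of $v$ and \eqref{first} give
\[
 \frac{d}{dt}\big(t^\beta(x-x^*)\big)=t^{\beta-1}v,\qquad
 \frac{d}{dt}\big(t^\beta(Ax-b)\big)=\beta t^{\beta-2}\dot\mu .
\]
By the first identity, $x$ is bounded. Thus $t\dot x=v-\beta(x-x^*)$ is bounded
and $t\epsilon\|x\|^2$ is integrable. Integrating the second identity by parts
gives $t^\beta\|Ax-b\|=\mathcal O(t^{\beta-2})$, and the rate for $f$ follows
from \eqref{G}.

Since $\Phi_t-\frac\rho2\|A\cdot-b\|^2$ is convex, the inner product in
\eqref{der} is in fact at most $\Phi_t(x^*)-\Phi_t(x)-\frac\rho2\|Ax-b\|^2$.
Consequently,
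\[
 \dot{\mathcal E}_0+(\alpha-3)tG(x)+\frac{\beta\rho}2t\|Ax-b\|^2
 \le\frac\beta2\|x^*\|^2t\epsilon(t).
\]
As $\mathcal E_0\ge0$, the second and third terms are integrable. Finally, the
function $h=G-\frac\rho2\|A\cdot-b\|^2$ is nonnegative and has the $L$-Lipschitz
gradient $\nabla f-\nabla f(x^*)$. So
$0\le h(x-\frac1L\nabla h(x))\le h(x)-\frac1{2L}\|\nabla h(x)\|^2$. This gives
$\|\nabla f(x)-\nabla f(x^*)\|^2\le2LG(x)$ and the assertions on the gradient.
\end{proof}

\section{Strong convergence to the minimal norm solution}

In this section, $\rho>0$, as in \cite[Section 4]{ZHF}. We take $x^*=\bar x^*$
and write $R=\|\bar x^*\|$.

\begin{theorem}\label{main}
Suppose that \eqref{H} holds, $\rho>0$ and
$\lim_{t\to+\infty}t^2\epsilon(t)=+\infty$. Then every solution $(x,\lambda)$ of
\eqref{D} satisfies
\[
 \liminf_{t\to+\infty}\|x(t)-\bar x^*\|=0 .
\]
If, for some $T\ge t_0$, the set $\{x(t):t\ge T\}$ is contained in the open
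ball $B(0,R)$ or in its complement, then
$\lim_{t\to+\infty}\|x(t)-\bar x^*\|=0$.
\end{theorem}

\begin{proof}
Since $\epsilon(t)\to0$, we have $\int_{t_0}^ts\epsilon(s)\,ds=o(t^2)$. So
\eqref{key} with $r=0$ gives $G(x(t))\to0$. By Lemma \ref{compact},
\begin{equation}\label{crit}
 \|x(t_n)-\bar x^*\|\to0\quad\text{whenever}\quad
 t_n\to+\infty\ \text{ and }\ \limsup_n\|x(t_n)\|\le R .
\end{equation}
If $\|x(t)\|\ge R$ on some half-line $[T,+\infty)$, then \eqref{key} with $r=R$
gives
\[
 \|x(t)\|^2\le R^2+\frac{2\mathcal E_R(T)}{t^2\epsilon(t)}\longrightarrow R^2 ,
\]
so \eqref{crit} applies to every sequence $t_n\to+\infty$. Otherwise,
$\|x(t_n)\|<R$ along some sequence $t_n\to+\infty$, and \eqref{crit} applies to
that sequence. If the trajectory eventually stays in $B(0,R)$, it again applies
to every sequence.
\end{proof}

\begin{remark}
Theorem \ref{main} contains \cite[Theorem 4.2]{ZHF}. The proof in \cite{ZHF}
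uses the Tikhonov approximation curve, the theorem on its strong convergence,
and a strong convexity estimate for the distance from $x(t)$ to that curve
\cite[Lemma 4.1]{ZHF}. None of these is needed here, because $\mathcal E_R$
already bounds $\|x(t)\|$, so that Lemma \ref{compact} settles all positions of
the trajectory at once. Moreover, \eqref{key} replaces two separate Lyapunov
estimates, and \eqref{zero} replaces the appeal to the differentiability of the
augmented dual function. The averaging lemma \cite[Lemma 2.3]{ZHF} disappears
together with the integrability hypothesis.
\end{remark}

Next, we use the remaining radii.

\begin{theorem}\label{more}
Suppose that \eqref{H} holds and $\rho>0$. Let $(x,\lambda)$ solve \eqref{D}.
\begin{itemize}
\item[(i)] If $\int_{t_0}^{+\infty}t\epsilon(t)\,dt=+\infty$, then
$\liminf_{t\to+\infty}\|x(t)-\bar x^*\|=0$.
\item[(ii)] If $t^2\epsilon(t)\to+\infty$ and
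$\int_{t_0}^ts\epsilon(s)\,ds\le Kt^2\epsilon(t)$ for some $K>0$ and all large
$t$, then $\|x(t)-\bar x^*\|\to0$ and $G(x(t))=o(\epsilon(t))$. This applies to
$\epsilon(t)=c/t^p$ with $c>0$ and $0<p<2$, where $K=1/(2-p)$.
\end{itemize}
\end{theorem}

\begin{proof}
The proof of \eqref{crit} used only \eqref{H} and $\rho>0$, so \eqref{crit}
remains valid.

(i) If $\liminf_{t\to+\infty}\|x(t)\|>R$, then Lemma \ref{energy} applies with
some $r>R$. The right-hand side of \eqref{key} then tends to $-\infty$, whereas
the left-hand side is nonnegative. Hence $\liminf_{t\to+\infty}\|x(t)\|\le R$,
and \eqref{crit} gives the claim.

(ii) By \eqref{crit}, $\liminf_{t\to+\infty}\|x(t)\|\ge R$. So Lemma
\ref{energy} applies with $r=\theta R$ for each $\theta\in(0,1)$. Dividing
\eqref{key} by $t^2\epsilon(t)/2$, we obtain
\[
 \limsup_{t\to+\infty}\Big(\frac{2G(x(t))}{\epsilon(t)}+\|x(t)\|^2\Big)
 \le\theta^2R^2+\beta K(1-\theta^2)R^2 .
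\]
Letting $\theta\to1$ shows that this upper limit is at most $R^2$. Thus
$x(t)\to\bar x^*$ strongly by \eqref{crit}, and then $G(x(t))/\epsilon(t)\to0$.
\end{proof}

\begin{remark}
For unconstrained problems, (ii) with $\epsilon(t)=c/t^p$ is part of
\cite[Theorem 3.1]{LHX}, and (i) with $\alpha=3$ and $\epsilon(t)=c/t^2$ is part
of \cite[Theorem 3.3]{LHX}. The idea of feeding
$\liminf_{t\to+\infty}\|x(t)\|\ge R$ back into an energy estimate appears in the
proof of the latter and, in discrete time, in \cite{Shehu}. The proof of
\cite[Theorem 3.1]{LHX} tunes an energy to the exponent $p$, bounds it by its
dissipation, and applies a Gronwall type lemma to get boundedness of the
trajectory. It then repeats these steps for a shifted energy. Lemma
\ref{energy} makes these steps unnecessary here. On the other hand, \cite{LHX}
also covers other dampings, and gives the full limit for $p=2$ and $\alpha>3$,
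which Theorem \ref{more} does not.
\end{remark}

\begin{remark}
The condition in (i) is sharp. Let $\mathcal X=\mathbb R$, $f=0$, $A=0$ and
$b=0$, so that $\bar x^*=0$. If $t\epsilon(t)$ is integrable, choose $T$ with
$\int_T^{+\infty}s\epsilon(s)\,ds\le1$, and take the solution with $x(T)=1$ and
$\dot x(T)=0$. As long as $x$ stays positive after $T$, it is nonincreasing and
\[
 1-x(t)=\int_T^tu^{-\alpha}\int_T^us^\alpha\epsilon(s)x(s)\,ds\,du
 \le\frac1{\alpha-1}\int_T^{+\infty}s\epsilon(s)\,ds\le\frac12 .
\]
Hence $x(t)\ge\frac12$ for all $t\ge T$.
\end{remark}

\section{An example with an unbounded trajectory}

In this section, we show that the lower limit in Theorem \ref{main} need not be
a limit. Take $\mathcal X=\mathcal Y=\mathbb R$, $A=0$, $b=0$, $t_0=1$ and
$f(x)=\frac12(\min\{x-1,0\})^2$. Then $S=[1,+\infty)$, $\bar x^*=1$, and the
primal equation of \eqref{D} becomes
\begin{equation}\label{ex}
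 \frac{d}{dt}\big(t^\alpha\dot x\big)
 =-t^\alpha\big(\min\{x-1,0\}+\epsilon(t)x\big).
\end{equation}
The Tikhonov term pulls $x$ slightly to the left of $S$. We shall see that a
sudden drop of $\epsilon$ then throws $x$ far into $S$.

\begin{theorem}\label{example}
For every $\alpha\ge3$ and all initial data, there is a nonincreasing
$\mathcal C^1$ function $\epsilon$ with $t^{-3/2}\le\epsilon(t)\le t^{-1/2}$ on
$[1,+\infty)$ for which the solution of \eqref{ex} is unbounded. In particular,
this $\epsilon$ satisfies \eqref{H}, $t^2\epsilon(t)\to+\infty$ and
$\int_1^{+\infty}\frac{\epsilon(t)}t\,dt<+\infty$.
\end{theorem}

\begin{proof}
Call $\epsilon$ \emph{admissible} if it is $\mathcal C^1$, nonincreasing, lies
between $t^{-3/2}$ and $t^{-1/2}$, and equals $t^{-1/2}$ for all large $t$. We
claim that, given $M,T_0\ge1$, any admissible $\epsilon$ can be changed on
$(T_0,+\infty)$ into an admissible function for which $|x(t)|>M$ at some time
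$t>T_0$.

The claim implies the theorem. Indeed, start from $t^{-1/2}$ and, for
$n=1,2,\dots$, apply the claim with $M=n$ and $T_0=t_{n-1}+1$ to get a time
$t_n>T_0$ with $|x(t_n)|>n$. Later changes do not affect $x(t_n)$, and each
bounded interval is affected only finitely often. So the limit function has
the required properties. We prove the claim in three steps.

\textbf{Step 1.} There are arbitrarily large $T$ with
\begin{equation}\label{left}
 x(T)\le1-\tfrac12T^{-1/2}.
\end{equation}
Otherwise $x(t)>1-\epsilon(t)/2\ge\frac34$ for all large $t$. The right-hand
side of \eqref{ex} is then at most $-\frac14t^{\alpha-1/2}$, so
$\dot x(t)\to-\infty$. This contradicts $x(t)\ge\frac34$.

\textbf{Step 2.} Take a large $T>T_0$ satisfying \eqref{left}, such that
$\epsilon(t)=t^{-1/2}$ for $t\ge T-1$. Choose a $\mathcal C^1$ function
$\psi:[T,+\infty)\to[0,T^3-T]$ which vanishes for large $t$ and satisfies
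\[
 \psi(T)=\dot\psi(T)=0,\qquad\psi(T+1/T)=T^3-T,\qquad\dot\psi\ge-1 .
\]
Replace $\epsilon(t)$ by $(t+\psi(t))^{-1/2}$ for $t\ge T$. The new function is
admissible, since $t+\psi(t)$ is nondecreasing and lies in $[t,t^3]$, and
\eqref{left} still holds. As $\epsilon(t)\le T^{-3/2}$ for $t\ge T+1/T$,
\begin{equation}\label{small}
 \int_T^t\epsilon(s)\,ds\le T^{-3/2}(1+t-T),\qquad\forall t\ge T .
\end{equation}

\textbf{Step 3.} Suppose that $|x|\le M$ on $[T,T+T^{3/4}]$. We derive a
contradiction once $T$ exceeds a threshold depending only on $\alpha$ and $M$.
Put $y=x-1$, and let $\tau$ be the largest number in $(T,T+\pi]$ such that
$y\le0$ on $[T,\tau]$. On this interval,
$\ddot y+y=-\frac\alpha t\dot y-\epsilon x$. Multiply by $\sin(t-T)$ and
integrate. The right-hand side contributes $\mathcal O(1/T)$, with a constant
depending only on $\alpha$ and $M$: integrate by parts in its first term, and
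use \eqref{small} in the second. With \eqref{left}, this gives
\[
 \dot y(\tau)\sin(\tau-T)-y(\tau)\cos(\tau-T)
 =-y(T)+\mathcal O(1/T)\ge\tfrac14T^{-1/2}.
\]
If $\tau=T+\pi$, the left-hand side equals $y(\tau)\le0$, which is impossible.
Hence $\tau<T+\pi$, $x(\tau)=1$ and $\dot x(\tau)\ge\frac14T^{-1/2}$.

On $[\tau,T+T^{3/4}]\subset[T,2T]$, the right-hand side of \eqref{ex} is at
least $-Mt^\alpha\epsilon(t)$. Using \eqref{small} again, we find on this
interval that
\[
 \dot x(t)\ge\Big(\frac\tau t\Big)^\alpha\dot x(\tau)-M\int_\tau^t\epsilon(s)\,ds
 \ge2^{-\alpha-2}T^{-1/2}-2MT^{-3/4}\ge2^{-\alpha-3}T^{-1/2}.
\]
Thus $x(T+T^{3/4})\ge2^{-\alpha-3}T^{-1/2}(T^{3/4}-\pi)>M$. This contradiction
proves the claim.
\end{proof}

\end{document}
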